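# Shuffled Sudocodes – Reconstruction of Sparse Signals from Unordered Subset Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sudocodes measure a signal $x\in\mathbb R^N$ with a 0/1 matrix and assume that its $K$ non-zero values have distinct subset sums. We ask whether the decoder must be told which row produced each measurement. Measurements are exact, $K$ is known, and a random matrix must recover each fixed signal with probability $9/10$. For fixed $K$, signals with $\sigma$ distinct subset sums need $\Theta(N^{K/(\sigma-1)})$ unordered measurements. Under the sudocode assumption $\sigma=2^K$, we find the optimal number of measurements for all $K\le N/2$, up to an absolute constant. It is $\Theta(K+\log N)$ once $K\ge(1+\epsilon)\log\log N$, and it exceeds every power of $\log N$ when $\log\log N-K\to\infty$. These bounds use exhaustive decoding. Under the same assumption, for $K\ge C_\epsilon\log\log N$, we also decode $O(K\log N/\log K)$ unordered measurements in $O(K^{1+\epsilon}\log^3N)$ arithmetic operations. For fixed $K$, erasing each measurement with probability $1/2$ doubles the exponent of $N$.**

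## I. Introduction

A sudocode [1] describes a sparse signal $x$ by $y=\Phi x$, where $\Phi$ is an $M\times N$ matrix of zeros and ones. Different subsets of the $K$ non-zero coefficients are assumed to have different sums. Equal measurements then contain the same non-zero coefficients, and the decoder locates these by intersecting rows. This takes $M=O(K\log N)$ measurements.

Intersecting rows requires a *label* on every measurement that says which row produced it. Yet under the sudocode assumption, the value of a measurement already determines which non-zero coefficients it contains. Can the labels be discarded? In the peer-to-peer application proposed in [1], the receiver would then collect bare numbers in any order.

For general sparse signals they cannot. If the non-zero values are all equal, then the decoder sees a histogram with only $K+1$ bins, and nearly $N$ measurements are needed when $K\ll N$. Distinct subset sums do not settle the matter either: for $K=1$, the only clue to the location is the weight of one column.

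We show that the cost of discarding the labels is governed by the number $\sigma$ of distinct subset sums. For fixed $K$, the optimal $M$ has order $N^{K/(\sigma-1)}$, whatever additive relations hold among the values (Theorem 1). Our main result determines the optimal order under the sudocode assumption, uniformly in $K$ and $N$ (Theorem 2). There is a transition at $K=\log\log N$, below which *sparser signals need more measurements* (Table I).

A constant factor above the transition, the signal can supply its own labels. We add random subsets of its coefficients to each measurement and read them back by searching for matches. This gives a fast decoder whose measurement bound is below the $O(K\log N)$ of labeled sudocodes (Theorem 3). For $K\ge N^\alpha$, with $\alpha>0$ fixed, it uses the optimal $O(K)$ measurements.

**TABLE I.** Optimal number of unordered 0/1 measurements.

| Non-zero values | $\sigma$ | Order of $M$ |
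|---|---|---|
| $1,1,1$ | 4 | $N$ |
| $1,1,2$ | 5 | $N^{3/4}$ |
| $1,2,3$ | 7 | $N^{1/2}$ |
| $1,2,4$ | 8 | $N^{3/7}$ |
| Distinct sums, $K=\log\log N$ | $2^K$ | $\log^2N$ |
| Distinct sums, $K=2\log\log N$ | $2^K$ | $\log N$ |
| Distinct sums, $K\ge\log N$ | $2^K$ | $K$ |

## II. Related work

Decoding by matching values appears in the verification codes of Luby and Mitzenmacher [2]. After [1], distinct subset sums were exploited by Khajehnejad et al. [3] and by Mendoza-Smith and Tanner [4]. The second phase of our fast decoder uses their observation that a frequently repeated value is a single coefficient, located by the rows in which it occurs. For arbitrary real values, Bshouty and Mazzawi [5] show that $O(K\log N/\log K)$ rows of zeros and ones determine the signal. All of these works use labels.

Unlabeled sensing with generic real matrices was studied by Unnikrishnan et al. [6]. Peng and Tsakiris [7] prove that $2K$ generic real measurements determine every $K$-sparse signal, but give no efficient decoder. The lattice algorithm of Hsu et al. [8] needs more measurements than unknowns. Zhang and Li [9] recover sparse signals from $O(K\log N)$ shuffled Gaussian measurements by exhaustive search. Their efficient estimator allows $O(M/\log M)$ displaced measurements, whereas ours allows any permutation, for a designed matrix and a narrower class of signals. These results do not cover 0/1 matrices, where Table I shows very different behavior.

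Counting histograms is the standard converse for permutation channels [10]. Makur [11] showed that noise halves the resulting exponent. Lu and Makur [12] obtain sum capacity $K/2$ for a noisy $K$-user binary adder followed by a permutation, which corresponds to our case $\sigma=K+1$. General two-user channels are treated in [13]. In these models the number of users is fixed, each has its own codebook, and the channel is known. Here the coefficients share one matrix, their values are unknown, and their number may grow.

## III. Shuffled sudocodes

### A. Setup

Logarithms are to base 2, and $N\ge\max(2K,9)$. The signal has support $\Omega$ of size exactly $K\ge1$. Let $\Sigma(x)$ be its set of subset sums, and let $\sigma=|\Sigma(x)|$. Any $j$ non-zero reals have at least $j+1$ subset sums, since each additional number creates a new largest or smallest sum. Hence $K+1\le\sigma\le2^K$. As in [4], we call $x$ *dissociated* if $\sigma=2^K$. We write
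$$n=2^K,\qquad H=K\log N,\qquad u=\log(2+n/H),\qquad \nu=N^{K/(\sigma-1)}.$$

Let $\langle y\rangle$ denote the multiset of entries of $y$. A *scheme* for a class of signals consists of a random matrix $\Phi\in\{0,1\}^{M\times N}$, independent of $x$, and a measurable decoder. The decoder receives the random seed and $\langle\Phi x\rangle$. For each $x$ in the class, it must return $x$ with probability at least $9/10$. Let $M^*(K,N)$ be the least $M$ for the class of dissociated signals. Running times count exact arithmetic operations and comparisons.

### B. Encoding

A *uniform row* is a uniformly random element of $\{0,1\}^N$. We identify rows with sets of indices. Besides independent uniform rows, we use three constructions.

**Repeated rows:** Fix an integer $\mu\ge66$. Independently for $t=1,\dots,\mu$, draw a Poisson number of uniform rows, with mean $n\mu^{1/2}t^{-3/2}$, and include each of them $t$ times. The expected total number of rows is at most $2n\mu$.

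**Tagged rows:** This construction transforms any 0/1 matrix $\Phi_0$ with $m$ rows. Fix an integer $D$ with $3\le D\le\log m$, and put $Q=\lceil m^{1/D}\rceil$. Give the rows of $\Phi_0$ distinct labels in $\{1,\dots,Q\}^D$.

Assign each index independently to a uniformly random class $(c,\ell)\in\{0,1\}\times\{1,\dots,D\}$. The classes with first coordinate $c$ form *half* $c$. For each class and each digit $a\le Q$, draw two independent uniform subsets of the class, a *tag* $T_{c,\ell,a}$ and its *twin* $T'_{c,\ell,a}$. Let $\tau_{c,\ell,a}$ and $\tau'_{c,\ell,a}$ be the sums of $x$ over them. Number these $q=4DQ$ sets, and include the $k$th as a row $k+1$ times.

For each row $R$ of $\Phi_0$, with label $(a_1,\dots,a_D)$, and each $c\in\{0,1\}$, include the *head*
$$\bigl(R\cap\text{half }(1-c)\bigr)\cup T_{c,1,a_1}\cup\dots\cup T_{c,D,a_D}.$$
Also include its $D$ *satellites*, each obtained by replacing one tag with its twin. All these unions are disjoint. The number of rows is $2m(D+1)+q(q+3)/2=O(Dm)$.

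**Hashed rows:** This is the matrix $\Phi_0$ used for fast decoding. Choose a prime $p\in[2^{16}K,2^{17}K]$, and put $d=\lceil\log N/\log p\rceil$. Let $w_i\in\mathbb F_p^{6d}$ consist of the $d$ base-$p$ digits of $i-1$, followed by $5d$ independent uniform symbols. Draw a uniform $G\in\mathbb F_p^{16d\times6d}$. The rows are the *buckets* $\{i:(Gw_i)_\ell=b\}$, for $\ell\le16d$ and $b\in\mathbb F_p$. Buckets with the same $\ell$ form a *table*. For $K\ge2$, there are $m=16dp=O(K\log N/\log K)$ rows.

### C. Decoding

**Exhaustive decoding:** Return a vector $\widehat x$ with the fewest non-zero entries subject to $\langle\Phi\widehat x\rangle=\langle y\rangle$.

The fast decoder has two phases.

**Phase 1 (tagged rows):** Sort the measurements. Take the value that occurs $k+1$ times to be the sum over the $k$th tag or twin. Let $Y$ be the set of values that occur once. For each $v\in Y$ and each $(c,\ell,a)$, test whether
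$$v-\tau_{c,\ell,a}+\tau'_{c,\ell,a}\in Y. \tag{1}$$
If so, declare $v$ a head with parameter $c$ and $\ell$th digit $a$. Subtract the tags from each head, and add the two results that carry the same label. This is the estimate of that entry of $\Phi_0x$.

**Phase 2 (hashed rows):** Find a non-zero value shared by at least $8d$ buckets. These buckets give linear equations for a vector $w_i$. Solve them, assign the value to $x_i$, and subtract it from the $16d$ buckets that contain $i$. Repeat, as in the avalanche of [1].

## IV. Analysis of shuffled decoding

### A. Collisions

A *rival* of $x$ is a vector $x'\ne x$ with at most $K$ non-zero entries. It must differ from $x$ somewhere on $\Omega$. It *collides* if $\langle\Phi x'\rangle=\langle\Phi x\rangle$. Write $j(x')=|\Omega\setminus\operatorname{supp}x'|$. Although the values are unknown, only finitely many rivals matter.

**Lemma 1:** For each $x$ there is a set $\mathcal L$ of vectors with at most $K$ non-zero entries, not depending on $\Phi$, that always contains the output of exhaustive decoding and satisfies
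$$\sum_{x'\in\mathcal L}N^{-j(x')}\le2^{3K^2}.$$

*Proof:* Let $T$ be the support of $\widehat x$. The columns of $\Phi$ in $T$ are independent, since otherwise adding a kernel vector would give a sparser solution. Every entry of $\Phi\widehat x$ is a subset sum of $x$. Selecting $|T|$ independent rows gives $A\widehat x_T=A'x_\Omega$, where $A$ and $A'$ are 0/1 matrices and $A$ is invertible.

Let $\mathcal L$ consist of all vectors with support of size at most $K$ that satisfy such an equation. There are $2^K$ choices for $T\cap\Omega$, and this choice fixes $j$. Since $|T\setminus\Omega|\le j$, there are at most $N^j$ choices for the rest of $T$. There are at most $2^{2K^2}$ choices for $(A,A')$. □

The next proof combines Fourier inversion with convexity, in the manner of Esseen [14].

**Lemma 2:** With repeated rows, a rival with $j(x')=j$ collides with probability at most $(66/\mu)^r$, where
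$$r=\max\{\sigma/6,\ j(\sigma-1)/K\}.$$

*Proof:* Put
$$\psi(\theta)=\sum_{t=1}^{\mu}\mu^{1/2}t^{-3/2}(1-\cos2\pi t\theta)\ge0.$$
For $1/\mu\le\theta\le1/2$, the interval $[1/(4\theta),3/(4\theta)]$ contains at least $1/(4\theta)$ integers. Each is at most $1/\theta\le\mu$ and makes the cosine non-positive. Hence $\psi(\theta)\ge\sqrt{\mu\theta}/4$, and
$$\rho:=\int_0^1e^{-\psi(\theta)}\,d\theta\le\frac2\mu+2\int_0^\infty e^{-\sqrt{\mu\theta}/4}\,d\theta=\frac{66}\mu.$$

Let $V=\Sigma(x)\cup\Sigma(x')$. The difference of the two histograms is a compound Poisson vector $Z\in\mathbb Z^V$. With $\phi$ a uniform row, Fourier inversion gives
$$\Pr(Z=0)\le\int_{[0,1]^V}\exp\bigl(-n\,\mathbb E_\phi\,\psi(\theta_{\phi x}-\theta_{\phi x'})\bigr)\,d\theta.$$
Split $\phi$ into its part $a$ on $\Omega$ and its part $b$ elsewhere, so that $n\mathbb E_\phi=\mathbb E_b\sum_a$. By Jensen's inequality,
$$\Pr(Z=0)\le\mathbb E_b\int_{[0,1]^V}\prod_a e^{-\psi(\theta_{\phi x}-\theta_{\phi x'})}\,d\theta.$$

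Fix $b$, and form the graph on $V$ with an edge $\{\phi x,\phi x'\}$ for each $a$. Discard all factors outside a spanning forest, and integrate out its leaves one at a time. The integral is at most $\rho^f$, where $f$ is the number of edges in the forest. It remains to show that $f\ge r$.

Choose $i\in\Omega$ with $x_i\ne x'_i$. If two choices of $a$ differ only at $i$, their edges cannot both be loops. So for every $s\in\Sigma(x)$, one of $s$, $s+x_i$, $s-x_i$ lies in a component with at least two vertices. There are at least $\sigma/3$ such vertices, which gives $f\ge\sigma/6$.

Now let $j\ge1$. Changing $a$ on $\Omega\setminus\operatorname{supp}x'$ leaves $\phi x'$ fixed, while $\phi x$ takes at least $j+1$ values. Thus every component that meets $\Sigma(x)$ contains at least $j+1$ of its elements. For $j<K$, this gives
$$f\ge\sigma-\sigma/(j+1)\ge j\sigma/K.$$
For $j=K$, all of $\Sigma(x)$ lies in one component, and $f\ge\sigma-1$. □

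When subset sums outnumber measurements, repetition is unnecessary.

**Lemma 3:** Let $x$ be dissociated, and let $\Phi$ have $M$ independent uniform rows, with $w:=\log(n/M)\ge6$. A rival collides with probability at most $2\cdot2^{-j'Mw/(15K)}$, where $j'=\max(j(x'),1)$.

*Proof:* Let $y=\Phi x$ and $y'=\Phi x'$. We have $\Pr(y_k=y'_k)\le2^{-j'}$. To see this, condition on the row outside $\Omega\setminus\operatorname{supp}x'$ or, if that set is empty, outside one index where $x$ and $x'$ differ.

Put $U_k=2$ if $y_k=y'_l$ for some $l<k$. Otherwise put $U_k=1$ if $y_k=y'_k$, and $U_k=0$ if not. Define $U'_k$ in the same way with $l>k$. A collision forces $U_k+U'_k\ge2$ for every $k$. Hence $\sum U_k\ge M$ or $\sum U'_k\ge M$, and these events are equally likely.

Let $\lambda=2^{w/2}$. Given the earlier rows, $y_k$ is uniform on $n$ values, so $U_k=2$ has probability at most $M/n=\lambda^{-2}$. The conditional mean of $\lambda^{U_k-1}$ is therefore at most $\gamma:=2^{-j'}+2/\lambda$. By Markov's inequality, the collision probability is at most $2\gamma^M$.

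With $v=\min(j',w)$, we have $\gamma\le\min(3/4,\,2^{2-v/2})\le2^{-v/15}$; use the first bound for $v\le6$ and the second for $v>6$. Finally, $v\ge j'w/K$, because $j',w\le K$. □

### B. Recovering the labels

**Lemma 4:** There is an absolute constant $C$ with the following property. For any $\Phi_0$ and any dissociated $x$ with $K\ge CD\log m$, Phase 1 returns $\Phi_0x$ with probability at least $1-1/m$. It uses $O(D^2m^{1+1/D}\log m)$ operations.

*Proof:* By the Chernoff bound, every class contains at least $K/(4D)$ elements of $\Omega$, except with probability $2De^{-K/(16D)}$. Condition on such classes. The $q$ sums $\tau,\tau'$ are then independent. By dissociation, each takes any given value with probability at most $\eta=2^{-K/(4D)}$. An affine equation in these sums with a non-zero linear part therefore holds with probability at most $\eta$.

Each measurement is a constant plus a linear form in the $q$ sums. Apart from the deliberate copies, different measurements have different forms. Consider all equations $v=v'$ between measurements, and all equations $v-\tau+\tau'=v'$ among heads and satellites, where $\tau'$ is the twin of $\tau$. There are at most $M^3$ of them. Except with probability $M^3\eta$, none holds unless its linear part cancels.

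In that event the multiplicities identify the tags and twins, and $Y$ consists of the heads and satellites. Cancellation in $v-\tau+\tau'=v'$ requires that $v$ contain $\tau$ and that $v'$ contain one more twin than $v$. No row contains two twins, so $v$ is a head containing $\tau$. Conversely, a head passes test (1) for each of its tags. Thus every label is read correctly, and the two halves add up to the entry of $\Phi_0x$.

Since $M=O(m\log m)$, the total failure probability is at most $1/m$ for large $C$. The work is dominated by $O(Mq)$ binary searches. □

### C. Number of measurements M

**Theorem 1:** Fix $K$ non-zero reals with $\sigma$ distinct subset sums. Any scheme for the signals with these non-zero values has $M\ge\nu/4-\sigma$. Conversely, there is a scheme for all signals with $K$ non-zero entries and $\sigma$ subset sums that has
$$M=O\bigl(2^{K+48K^2/\sigma}\,\nu\bigr).$$
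For fixed $K$, the optimal $M$ is thus $\Theta(N^{K/(\sigma-1)})$, whether or not the values are known.

*Proof:* Let $P$ be the number of signals with the given values. For a fixed seed, correctly decoded signals have distinct histograms. Averaging over seeds gives
$$\binom{M+\sigma-1}{\sigma-1}\ge0.9P. \tag{2}$$
Now use $P\ge(N/K)^K$, $\binom ab\le(ea/b)^b$, and $K\le\sigma-1$. We obtain $e(M+\sigma-1)/(\sigma-1)\ge0.9\nu/K$, which implies the lower bound.

For the upper bound, use repeated rows with $\mu=\lceil66\cdot2^{48K^2/\sigma}\nu\rceil$. By Lemma 2, a rival collides with probability at most $2^{-8K^2}N^{-j(x')}$. By Lemma 1, exhaustive decoding fails with probability at most $2^{-5K^2}\le1/32$. The number of rows exceeds $M=64n\mu$ with probability at most $1/32$, in which case we use the zero matrix. Otherwise we pad with zero rows, which does not affect collisions. The total failure probability is at most $1/16$. □

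**Theorem 2:** For dissociated signals, with absolute implied constants,
$$M^*(K,N)=\begin{cases}\Theta\bigl(2^K N^{K/(2^K-1)}\bigr),&2^K\le K\log N,\\[6pt] \Theta\left(K+\dfrac{K\log N}{\log\bigl(2+2^K/(K\log N)\bigr)}\right),&2^K>K\log N.\end{cases}$$

*Proof:* Here $\sigma=n$, and the two expressions are $n\nu$ and $K+H/u$.

**Lower bound:** The values are distinct, so $0.9P\ge0.9(N/2)^K\ge(N/3)^K$. Estimating the binomial coefficient in (2) in two ways gives
$$M\ge(n-1)\left(\frac{\nu}{3e}-1\right),\qquad M\log\bigl(e(1+n/M)\bigr)\ge\frac H2. \tag{3}$$
The left side of the second inequality increases with $M$. At $M=H/(32u)$ it is at most
$$\frac H{32u}\log(32e\,u\,2^u)\le\frac{9H}{32}.$$
Hence $M\ge H/(32u)$.

Suppose $n\le H$. If $\nu\ge18$, the first inequality in (3) gives $M=\Omega(n\nu)$. If $\nu<18$, the same follows from $M\ge H/64\ge n/64$.

It remains to show $M\ge K$. Otherwise, for a fixed $\Omega$ and every seed, $\Phi$ has a non-zero kernel vector supported in $\Omega$. The decoder is correct at most once on each line parallel to that vector. It therefore fails almost surely when $x_\Omega$ is Gaussian, although such a signal is almost surely dissociated.

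**Upper bound, Case 1: $n<2^{20}H$.** Since $K^2/2^K$ is bounded, Theorem 1 gives $M=O(n\nu)$. If also $n>H$, then $\nu\le4$ and $u\le21$, so this is $O(H/u)$.

**Case 2: $n\ge2^{20}H$ and $K^2\le\log N$.** Take $M=\lceil300H/u\rceil$ independent uniform rows. Since $u\ge20$, we have $M\le16H$ and $\log(n/M)\ge u-5\ge u/2$. By Lemma 3, a rival collides with probability at most
$$2N^{-10j'}\le2N^{-9}N^{-j(x')}.$$
By Lemma 1, decoding fails with probability at most $2N^{-9}2^{3K^2}\le2N^{-6}$.

**Case 3: $n\ge2^{20}H$ and $K^2>\log N$.** As $u\le2K$, it suffices to use $O(K+\log N)$ rows. We may assume that $K$ is large, since otherwise $N$ is bounded and Theorem 1 applies. Let $\Phi_0$ have
$$m=K+\lceil\log(KN)\rceil+6=O(K^2)$$
independent uniform rows, and tag it with $D=3$. By Lemma 4, we obtain $\Phi_0x$ from $O(m)$ unordered measurements, except with probability $1/m$.

Uniqueness now follows from Odlyzko's subspace argument [15]. In a subspace of $\mathbb R^m$ of dimension at most $K$, some $K$ coordinates determine the others. So a vector with independent coordinates, each with point probabilities at most $\eta$, lies in that subspace with probability at most $\eta^{m-K}$.

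Taking $\eta=1/2$, the columns in $\Omega$ are dependent with probability at most $K2^{K-m}\le1/64$. Next, let $T$ be one of the at most $(KN)^j$ sets of size $K$ with $|\Omega\setminus T|=j\ge1$. The contribution of $\Omega\setminus T$ to $\Phi_0x$ is independent of the columns in $T$ and has $\eta=2^{-j}$. Hence $\Phi_0x$ lies in their span with probability at most $(64KN)^{-j}$. Summing over $T$ gives at most $1/63$. Outside these events, $x$ is the only solution with at most $K$ non-zero entries. □

**Corollary 1:** (a) For fixed $\epsilon>0$ and $K\ge(1+\epsilon)\log\log N$, we have $M^*=\Theta(K+\log N)$. (b) As $N\to\infty$ with $K\le\log N$, we have $M^*\le(\log N)^{O(1)}$ if and only if $K\ge\log\log N-O(1)$.

*Proof:* In (a), $n/H\ge2^{\epsilon K/(1+\epsilon)}/K$. So $n>H$ and $u=\Theta(K)$, apart from finitely many pairs $(K,N)$.

In (b), both conditions hold when $n>H$. When $n\le H$, we have $K\le2\log\log N$, and $M^*$ is polylogarithmic exactly when $K\log N/n=O(\log\log N)$. This holds if $n=\Omega(\log N)$. Conversely, it forces $n=\Omega(\log N/\log\log N)$, hence $K=\Omega(\log\log N)$, and hence $n=\Omega(\log N)$. □

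### D. Computational complexity

**Lemma 5:** For dissociated $x$, Phase 2 recovers $x$ from the labeled hashed rows with probability at least $1-3/K$, using $O(m\log m+Kd^3)$ operations.

*Proof:* A uniform $a\times b$ matrix over $\mathbb F_p$, with $a\ge b$, is rank deficient with probability at most $p^{b-a}$. So except with probability $2^{16d}(p^{-2d}+p^{-d})\le2/K$, the matrix $G$ has two properties:

- Any $8d$ rows have rank $6d$.
- Any $4d$ rows are independent on the last $5d$ columns.

Fix such a $G$. Then any $8d$ buckets of an index determine its vector $w_i$, and its buckets in any $4d$ tables are independent and uniform. Different indices are independent.

By dissociation, buckets with the same non-zero value contain the same non-empty set of unresolved coefficients. They therefore lie in different tables. If there are $8d$ of them, the set is a single index. Thus every step of Phase 2 is correct.

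If Phase 2 stops early, then there is a set of $s\ge1$ support indices, each sharing a bucket with another member in more than $8d$ tables. Each member shares with smaller members in at least $4d$ tables, or with larger members in at least $4d$ tables. At least half of the members are of one kind.

Fix the set and expose its members in the corresponding order. Each is of that kind with conditional probability at most $2^{16d}(s/p)^{4d}\le(16s/p)^4$. The probability that such a set exists is therefore at most
$$\sum_{s=1}^K\left(\frac{eK}s\right)^s2^{s+1}\left(\frac{16s}p\right)^{2s}\le2\sum_{s=1}^K\left(\frac{s}{2^{21}K}\right)^s\le\frac1K.$$

Keeping the buckets in a balanced search tree, grouped by value, costs $O(m\log m)$ in total. The $K$ linear systems cost $O(Kd^3)$. □

**Theorem 3:** Dissociated signals can be recovered from unordered 0/1 measurements, with failure probability at most $4/K$, at either of the following costs.

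(a) For fixed $0<\epsilon\le1$ and $K\ge C_\epsilon\log\log N$: $M=O(K\log N/\log K)$, with $O(K^{1+\epsilon}\log^3N)$ operations. The constants depend on $\epsilon$.

(b) For large $N$ and $K\ge\log N$: $M=O(K\log N/\log\log N)$, with $O(K\log^4N)$ operations.

*Proof:* Tag the hashed rows and apply Lemmas 4 and 5. We have $K\le m=O(K\log N/\log K)$ and $d=O(\log N)$.

For (a), take $D=\lceil3/\epsilon\rceil$. Since $\log m\le\log K+\log\log N+O(1)$, the conditions on $D$ hold for large $C_\epsilon$.

For (b), take $D=\max(3,\lceil\log m/\log\log N\rceil)$. Now $\log m=O(\log K)$, so the conditions hold again. Moreover, $D=O(\log K/\log\log N)$ and $m^{1/D}\le\log N$.

In both cases, substituting into $M=O(Dm)$ and the two operation counts gives the claim. □

## V. Erasures

Sudocodes were also proposed as erasure codes [1]. Suppose that each measurement is lost independently with probability $1/2$, and the decoder receives the multiset of survivors. The halving effect of noise found in [11] then takes the following form.

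**Theorem 4:** With these erasures and fixed $K$, the optimal number of measurements for either class of signals in Theorem 1 is $\Theta(N^{2K/(\sigma-1)})$.

*Proof:* Take the scheme of Theorem 1, with $M_0$ rows, and repeat each row $R=200M_0$ times. A value of original multiplicity $c$ arrives $\operatorname{Bin}(cR,1/2)$ times. By Chebyshev's inequality, multiplying the count by $2/R$ and rounding returns $c$, except with probability $4c/R$. These probabilities sum to $1/50$, and $1/50+1/16<1/10$.

For the converse, fix the values. For some seed, at least half of the $P$ signals are each decoded with probability above $3/4$. The output laws of any two of them have total variation distance above $1/2$.

The distance between $\operatorname{Bin}(c,1/2)$ and $\operatorname{Bin}(c+1,1/2)$ is half the largest point probability of the former. This is at most $1/(2\sqrt{c+1})\le\sqrt{c+1}-\sqrt c$. Hence histograms $(c_s)$ and $(c'_s)$ give output laws at distance at most $\sum_s|\sqrt{c_s}-\sqrt{c'_s}|$.

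Let $\eta=\sigma^{-3/2}/4$. Classify histograms by the position $s_0$ of a largest entry and by $\lfloor\sqrt{c_s}/\eta\rfloor$ for $s\ne s_0$. Within a class, each term with $s\ne s_0$ is at most $\eta$. Both histograms sum to $M$, so $|c_{s_0}-c'_{s_0}|\le2\sigma\eta\sqrt M$. Both entries are at least $M/\sigma$, so the remaining term is at most $\sigma^{3/2}\eta$. The distance is thus at most $1/2$, and each class contains at most one of the chosen signals. Therefore
$$\tfrac12\binom NK\le\sigma\bigl(4\sigma^{3/2}\sqrt M+1\bigr)^{\sigma-1},$$
which gives the lower bound. □

## VI. Discussion

With labels, distinct subset sums speed up the decoding of signals that could be compressed anyway. Without labels, the number of subset sums decides whether 0/1 measurements can compress at all. Lemma 4 also applies to other designs: any labeled 0/1 scheme with $m$ rows becomes an unlabeled scheme with $O(m)$ rows, for dissociated signals with $K\ge3C\log m$.

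Our matrices have dense rows, our constants are large and unoptimized, and we make no claim about additive noise. The guarantees hold for each signal separately.

Two questions remain open. The first is whether polynomial-time decoding can attain Theorem 2 for all $K$; Theorem 3 does so when $K\ge N^\alpha$. The second is how many unordered measurements one fixed matrix needs in order to recover all dissociated signals at once.
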